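\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs}

\newcommand{\G}{\mathbf{G}}
\newcommand{\sch}{\mathbf{S}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\sdef}{\mathbf{def}}
\newcommand{\ext}{\mathop{\mathsf{extends}}}
\newcommand{\AND}{\mathbin{\mathsf{and}}}
\newcommand{\OR}{\mathbin{\mathsf{or}}}
\newcommand{\NOT}{\mathop{\mathsf{not}}}
\newcommand{\closed}{\mathop{\mathsf{closed}}}
\newcommand{\extra}{\mathop{\mathsf{extra}}}
\newcommand{\sh}[1]{\langle #1\rangle}
\newcommand{\tab}[1]{[\![#1]\!]}
\newcommand{\anc}{\mathit{anc}}
\newcommand{\te}{\mathit{te}}
\newcommand{\restr}{\mathit{restr}}
\newcommand{\neigh}{\mathit{neigh}}
\newcommand{\one}{\mathit{one}}
\newcommand{\any}{\mathit{any}}
\newcommand{\cov}{\mathit{cov}}
\newcommand{\tmax}{\tau_{\max}}

\begin{document}
\title{The Complexity of Validating Shape Expressions with Inheritance}
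\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We determine the complexity of validation for the Shape Expressions language (ShEx) with inheritance. The paper that introduced the mechanism states that this problem is NP-complete. We show that it is PSPACE-hard, even without negation, recursion or multiple inheritance. The original semantics fails on some circular schemas, which we exclude by a condition called safety. For safe schemas, validation is PSPACE-complete. It is $\Delta^p_{j+2}$-complete when inherited restrictions are nested to a fixed depth $k$, through at most $j\le k$ negations. On graphs of out-degree $d$, we validate a safe schema $\sch$ in time $2^d$ for single inheritance and $|\sch|^d$ in general, up to polynomial factors. Both bounds are tight under the Strong Exponential Time Hypothesis. If $\mathrm{FPT}\ne\mathrm{W}[1]$, a class of hierarchies closed under topological minors allows fixed-parameter tractable validation in $d$ exactly when it has bounded treewidth.
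\keywords{RDF \and ShEx \and inheritance \and complexity of validation}
\end{abstract}

\section{Introduction}

ShEx is a schema language for RDF graphs~\cite{PLS14}. Its central algorithmic task is validation, that is, deciding whether given nodes conform to given shapes. Validation is NP-complete for the fragment without Boolean operators~\cite{Sta15}. For the language with stratified negation~\cite{BLP17}, tight bounds were recently obtained by Ahmetaj et al.~\cite{Ahm26}: the combined complexity is $\Delta^p_2=\mathrm{P}^{\mathrm{NP}}$, and the data complexity is polynomial.

To support the reuse of large data models, Boneva, Labra Gayo, Prud'hommeaux, Thornton and Waagmeester added inheritance to ShEx~\cite{Inh25}. The triples of a node are shared out between a shape and its ancestors, and each ancestor may put a \emph{restriction} on the triples it accounts for. Their concluding result (Proposition~2) states that validation with inheritance is NP-complete, and they infer that the mechanism leaves the complexity unchanged.

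In this paper, we show that this bound fails unless $\mathrm{NP}=\mathrm{PSPACE}$, and we replace it with an exact classification. We work with \emph{safe} schemas, which exclude two kinds of circularity on which the original semantics breaks down. Validation of safe schemas is PSPACE-complete, and hardness needs no negation. When restrictions are nested to a bounded depth, the problem is complete for a level of the polynomial hierarchy determined by the nested negations. One level of negated restrictions already gives $\Delta^p_3$. The NP bound is recovered for bounded depth without $\NOT$ and $\extra$. We then give algorithms for safe schemas on graphs of small out-degree, together with conditional lower bounds. In that setting, tractability is governed by the structure of multiple inheritance.

Sect.~\ref{sec:ex} explains the source of hardness on an example and fixes notation. Sect.~\ref{sec:syn} recalls the syntax and defines the two depth measures. Sect.~\ref{sec:sem} covers the semantics and safety. The complexity results are stated in Sect.~\ref{sec:val}, and Sect.~\ref{sec:disc} discusses their consequences and related work. All proofs are in the appendix.

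\section{Motivating example and background}\label{sec:ex}

Consider a device with two power supplies and two network links, described by one triple for each of the properties \textit{mains}, \textit{battery}, \textit{cable} and \textit{radio}. In Fig.~\ref{fig:ex}, a property name matches one triple with that property, and $e$ matches any set of such triples.

\begin{figure}[t]
\[
\begin{array}{r@{\ \to\ }l}
\textit{Any} & \ext\_\,\sh{e}\\
\textit{Working} & \ext\_\,\sh{e}\AND\ext\textit{Any}\,\sh{\textit{mains}\mid\textit{battery}}\\
\multicolumn{1}{r}{} & \phantom{\ext\_\,\sh{e}}\AND\ext\textit{Any}\,\sh{\textit{cable}\mid\textit{radio}}\\
\textit{Backed} & \ext\_\,\sh{e}\AND\ext\textit{Working}\,\sh{\textit{mains}}\\
\multicolumn{1}{r}{} & \phantom{\ext\_\,\sh{e}}\AND\ext\textit{Working}\,\sh{\textit{battery}}\\
\textit{Robust} & \ext\textit{Backed}\,\sh{\textit{cable}}\AND\ext\textit{Backed}\,\sh{\textit{radio}}
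\end{array}
\]
\caption{A schema with nested restrictions.}\label{fig:ex}
\end{figure}

The restriction of \textit{Working} is everything after the first $\AND$ in its definition. It asks for a supply and a link. The expression $\ext\textit{Working}\,\sh{\textit{mains}}$ sets the \textit{mains} triple aside and checks that restriction on remaining triples. So a \textit{Backed} device survives the loss of either supply, and a \textit{Robust} device survives the loss of either link together with either supply.

To establish \textit{Robust}, one must check the restriction of \textit{Working} on four different sets of triples. Each further rule of this kind doubles that number. Conjunction thus acts as a universal quantifier, while the choice of the triples to set aside acts as an existential one.

\subsubsection{Background}
A graph $\G$ is a finite set of triples $(n,p,o)$, with subject $n$, property $p$ and object $o$. Its nodes are its subjects and objects, and we assume it is non-empty. The set of triples with subject $n$ is $\neigh(n)$, and the \emph{out-degree} $d$ of $\G$ is the largest size of such a set. Disjoint union is written $\uplus$.

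Recall that $\Sigma^p_1=\mathrm{NP}$, $\Sigma^p_{j+1}=\mathrm{NP}^{\Sigma^p_j}$ and $\Delta^p_{j+1}=\mathrm{P}^{\Sigma^p_j}$~\cite{Sto76}. Completeness refers to polynomial-time many-one reductions. We write $N$ for the input size. A problem is \emph{fixed-parameter tractable} (FPT) in $d$ if it is solvable in time $f(d)N^{O(1)}$ for a computable $f$. For the classes W[1] and W[2], see~\cite{FG06}. The Strong Exponential Time Hypothesis (SETH)~\cite{IP01} implies that, for every $\delta>0$, satisfiability of CNF formulas with $\nu$ variables is not decidable in time $(2-\delta)^\nu N^{O(1)}$.

\section{Syntax}\label{sec:syn}

We first recall the language of~\cite{Inh25}, then define the measures used in the classification.

\begin{definition}[schema~\cite{Inh25}]
Let $\mathbf Y$ and $\X$ be disjoint finite sets of \emph{simple} and \emph{extendable} labels. Shape expressions $u$, shapes $h$ and triple expressions $e$ are given by
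\begin{align*}
u&::= c \;\big|\; h \;\big|\; \ext X\,h \;\big|\; u\OR u \;\big|\; u\AND u \;\big|\; \NOT u\\
h&::= [\closed]\ [\extra P]\ \sh{e}\\
e&::= \varepsilon \;\big|\; p\,@z \;\big|\; (e\mid e) \;\big|\; (e;e) \;\big|\; e^*
\end{align*}
Here $c$ is a \emph{node constraint} (a Boolean function on nodes), $X\subseteq\X$, $z$ is a label, $p$ is a property, $P$ is a finite set of properties, and bracketed parts are optional. A \emph{schema} $\sch$ gives each label $z$ a shape expression $\sdef(z)$ and marks some extendable labels as \emph{abstract}. For $x\in\X$, the definition must have the form $\ext X\,h\ [\AND u]$.
\end{definition}

In the last case, the members of $X$ are the \emph{parents} of $x$, $\te(x)$ is the triple expression of $h$, and $\restr(x)=u$ is the \emph{restriction} of $x$. An absent restriction counts as true. The \emph{hierarchy} $H_\sch$ has vertex set $\X$ and an edge from each label to each of its parents. We write $\anc(x)$ for the set of labels reachable from $x$, including $x$, and put $\anc(X)=\bigcup_{x\in X}\anc(x)$. If $x'\in\anc(x)$, then $x$ is a \emph{descendant} of $x'$. A schema has \emph{single inheritance} if $|X|\le1$ in every $\ext X\,h$. We write $z\to u$ for $\sdef(z)=u$, and $\_$ for an empty $X$.

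Every definition is a Boolean combination of occurrences of expressions $c$, $h$ and $\ext X\,h$. We call these occurrences its \emph{atoms}; the $h$ inside $\ext X\,h$ is not a separate atom. An atom is \emph{negative} if it lies under an odd number of $\NOT$, and \emph{positive} otherwise.

\begin{definition}[call graph, depth]
The \emph{call graph} $K_\sch$ has the atoms of all definitions as vertices. It has an edge from each atom $\ext X\,h$ to each atom of $\restr(x)$, for all $x\in\anc(X)$. When $K_\sch$ is acyclic, the \emph{nesting depth} of $\sch$ is the largest number of edges on a path. The \emph{negation depth} is the largest number of edges on a path that enter negative atoms.
\end{definition}

\begin{example}
The schema of Fig.~\ref{fig:ex} has nesting depth 2 and negation depth 0. Both depths are 0 without inheritance. If no restriction contains $\ext$, the nesting depth is at most 1. Note that $\ext$ inside a restriction is explicitly allowed in~\cite[Example~2]{Inh25}.
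\end{example}

\section{Semantics}\label{sec:sem}

\subsection{Satisfaction under a typing}

A \emph{typing} $\tau$ is a set of pairs $(n,z)$ of a node and a label. Fix a node $n$ and let $M\subseteq\neigh(n)$. The relation $M,\tau\models\cdot$ of~\cite{Inh25} is defined as follows.
\begin{itemize}
\item $\varepsilon$ holds if $M=\emptyset$, and $p\,@z$ holds if $M=\{(n,p,o)\}$ with $(o,z)\in\tau$.
\item $e_1\mid e_2$ holds if $e_1$ or $e_2$ does. The expression $e_1;e_2$ holds if $M=M_1\uplus M_2$ with $M_i,\tau\models e_i$. The expression $e^*$ holds if $M$ is a disjoint union of zero or more non-empty sets that satisfy $e$.
\item $c$ holds if $c(n)$ is true, and the Boolean operators have their usual meaning.
\item For a shape $[\closed]\,[\extra P]\,\sh e$, take $P=\emptyset$ if $\extra$ is absent. Let $M^e$ consist of the $(n,p,o)\in M$ such that $(o,z)\in\tau$ for some $p\,@z$ in $e$. The shape holds if $M^e,\tau\models e$ and every triple of $M\setminus M^e$ whose property occurs in $e$ has its property in $P$. With $\closed$, every property of $M$ must also occur in $e$ or in $P$.
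\item $\ext X\,h$ holds if there is a partition $M=M'\uplus\biguplus_{x\in\anc(X)}M_x$, with empty parts allowed, such that $M',\tau\models h$ and, for all $x\in\anc(X)$,
\begin{equation}\label{eq:ext}
M_x,\tau\models\te(x)\quad\text{and}\quad U_x,\tau\models\restr(x),\quad\text{where } U_x=\bigcup_{x'\in\anc(x)}M_{x'}.
\end{equation}
\end{itemize}

\begin{definition}[correct typing~\cite{Inh25}]
A typing $\tau$ \emph{justifies} $(n,z)$ if either $z$ is not abstract and $\neigh(n),\tau\models\sdef(z)$, or $z$ is abstract and $\neigh(n),\tau\models\sdef(x)$ for a non-abstract descendant $x$ of $z$. It is \emph{correct} if it justifies all its pairs.
\end{definition}

\subsection{Safe schemas}

In~\cite{Inh25}, a schema is called well-defined if $H_\sch$ is acyclic and no dependency cycle is negative. The dependencies considered there are the references $@z$ and the edges of $H_\sch$, taken in both directions. A reference is negative if it is under an odd number of $\NOT$, or if its property is $\extra$ in its shape. An $\ext$ that does not head the definition of an extendable label creates no dependency, and this causes two problems.

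\begin{example}\label{ex:bad}
The schema $x\to\ext\_\,\sh\varepsilon\AND\NOT\ext x\,\sh\varepsilon$ is well-defined. Yet $\emptyset$ satisfies $\ext x\,\sh\varepsilon$ if and only if it does not, and evaluation never terminates.

The schema $x\to\ext\_\,\sh{p\,@y}$, $y\to\NOT\ext x\,\sh\varepsilon$ is also well-defined, with a single stratum. On the graph $\{(n,p,n'),(n',p,n)\}$, both $\{(n,y)\}$ and $\{(n',y)\}$ are correct, but no correct typing contains both pairs. Hence Lemma~1 (termination) and Proposition~1 (correctness of the maximal typing) of~\cite{Inh25} need a stronger hypothesis.
\end{example}

We therefore follow dependencies through the call graph. Consider a path $\alpha_0,\dots,\alpha_r$ in $K_\sch$, with $r\ge0$, that starts at an atom of $\sdef(z)$. Consider also a constraint $p\,@z'$ that occurs in $\alpha_r$ or, when $\alpha_r=\ext X\,h$, in $\te(x)$ for some $x\in\anc(X)$. We then say that $z$ \emph{reads} $z'$. It reads $z'$ \emph{negatively} if, for some such path and constraint, either the number of negative $\alpha_i$ is odd, or the constraint occurs in $\alpha_r$ and $p$ is in the $\extra$ set of $\alpha_r$.

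\begin{definition}[safe schema]
The graph $D_\sch$ has an edge from label $z$ to label $z'$ if $z'$ occurs in $\sdef(z)$, or $z$ is a parent of $z'$, or $z$ reads $z'$. The edge is \emph{negative} if $z$ reads $z'$ negatively. The schema is \emph{safe} if $H_\sch$ and $K_\sch$ are acyclic and no cycle of $D_\sch$ has a negative edge.
\end{definition}

Safe schemas are well-defined, as $D_\sch$ contains the dependencies of~\cite{Inh25} with their signs. The two notions coincide when $\ext$ only heads definitions of extendable labels. Indeed, paths in $K_\sch$ then have at most one edge, and each read amounts to going up the hierarchy and following one reference, which is negative if the read is.

\subsection{The maximal typing}

A \emph{stratification} maps labels to positive integers, called strata, that do not increase along edges of $D_\sch$ and that decrease along negative edges. Every safe schema has one. Following~\cite{BLP17,Inh25}, let $\tau_0=\emptyset$, and let $\tau_i$ be the union of all correct typings $\tau_{i-1}\cup\rho$ in which $\rho$ uses only labels of stratum $i$. The last $\tau_i$ is the \emph{maximal typing} $\tmax$.

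\begin{proposition}\label{prop:max}
For a safe schema, $\tmax$ is independent of the stratification and consists exactly of the pairs that it justifies. It can be computed in polynomial time with an oracle for the tests $\neigh(n),\tau\models\alpha$, where $\alpha$ is an atom.
\end{proposition}

\section{Validation algorithms and lower bounds}\label{sec:val}

\emph{Validation} takes $\G$, $\sch$ and a typing $\tau$, and asks whether $\tau\subseteq\tmax$. We assume throughout that node constraints are evaluated in polynomial time.

\subsection{Combined complexity}

Let $T$ be a simple label defined by the node constraint that is always true.

\begin{theorem}\label{thm:main}
Fix integers $k\ge j\ge0$. Validation of safe schemas is:
\begin{enumerate}
\item[(a)] PSPACE-complete in general;
\item[(b)] $\Delta^p_{j+2}$-complete for nesting depth at most $k$ and negation depth at most $j$;
\item[(c)] $\Delta^p_2$-complete for nesting depth at most $k$ without $\NOT$;
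\item[(d)] NP-complete for nesting depth at most $k$ without $\NOT$ and without $\extra$.
\end{enumerate}
All lower bounds hold for one-node graphs, single inheritance, acyclic $D_\sch$ and no abstract labels. That of (a) holds even if $\NOT$, $\OR$, $\extra$ and $\closed$ are absent, all references are to $T$, and no property occurs twice in a triple expression.
\end{theorem}

The schemas used for (a) are well-defined and fit in one stratum, so the definitions of~\cite{Inh25} apply to them unchanged. PSPACE-hardness therefore does not depend on our notion of safety. The cost comes from the schema, as the polynomial data complexity of ShEx~\cite{Ahm26} survives inheritance.

\begin{proposition}\label{prop:data}
For every fixed safe schema, validation is in P.
\end{proposition}

\subsection{Graphs of small out-degree}

The reductions behind Theorem~\ref{thm:main} use a node with many triples. When the schema is large and each node has few triples, we can tabulate every expression on all subsets of a neighbourhood. The nesting depth then plays no role.

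\begin{theorem}\label{thm:alg}
Safe schemas can be validated on graphs of out-degree $d$ in time:
\begin{enumerate}
\item[(a)] $2^d\,N^{O(1)}$ for single inheritance;
\item[(b)] $2^{O(d(w+1))}\,N^{O(1)}$ if the undirected graph underlying $H_\sch$ has treewidth $w$;
\item[(c)] $(|\X|+2)^d\,N^{O(1)}$ in general.
\end{enumerate}
\end{theorem}

Under standard hypotheses, the base in (a) is optimal, the exponent in (c) is optimal up to an additive constant, and treewidth marks the limit of tractability.

\begin{theorem}\label{thm:low}
The following hold for safe schemas, and also for safe schemas of nesting depth at most 1.
\begin{enumerate}
\item[(a)] Under SETH, for no $\delta>0$ can single inheritance be validated in time $(2-\delta)^dN^{O(1)}$.
\item[(b)] Under SETH, for each $d\ge2$ there is a fixed graph with $d$ triples on which, for no $\delta>0$, validation takes time $O(|\sch|^{d-\delta})$.
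\item[(c)] Validation is FPT in $d$ if and only if $\mathrm{FPT}=\mathrm{W}[2]$.
\item[(d)] Assume $\mathrm{FPT}\ne\mathrm{W}[1]$, and let $\mathcal C$ be a class of undirected graphs closed under topological minors. For schemas whose hierarchy has its underlying graph in $\mathcal C$, validation is FPT in $d$ if and only if $\mathcal C$ has bounded treewidth.
\end{enumerate}
\end{theorem}

\section{Discussion}\label{sec:disc}

\subsubsection{Comparison with the original bound}
The argument of~\cite{Inh25} places each satisfaction test in NP and observes that refinement performs polynomially many tests. With negation, an adaptive sequence of NP tests gives $\Delta^p_2$, even without inheritance. With inheritance, a single test is harder as well. A negated restriction adds a quantifier alternation, and nested restrictions can make derivations exponentially large.

\subsubsection{Design choices}
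If restrictions may contain neither $\ext$ nor $\NOT$, validation of safe schemas is $\Delta^p_2$-complete, so inheritance comes at no cost in complexity. Unless the polynomial hierarchy collapses, neither prohibition suffices alone. Forbidding only $\NOT$ leaves PSPACE-completeness. Forbidding only $\ext$ leaves $\Delta^p_3$-completeness, because our reduction for $j=1$ has no $\ext$ inside a restriction.

\subsubsection{Limitations}
Our upper bounds concern safe schemas in the formal language of~\cite{Inh25}. We do not treat further features of the specification, such as inverse properties and cardinality intervals. We propose no semantics for unsafe schemas, and the algorithms have not been implemented.

\subsubsection{Related work}
The closest results are those for ShEx without inheritance~\cite{Sta15,Ahm26}. The NP and $\Delta^p_2$ lower bounds in Theorem~\ref{thm:main} use no inheritance. We do not claim them as new, and obtain them as the base case of our reduction. Proposition~\ref{prop:max} adapts the fixpoint and refinement arguments of~\cite{BLP17,Inh25}. For the types of PG-Schema, which offer another form of reuse, validation is NP-complete~\cite{Cis26}. Our innermost gadget covers clauses by literals in the same way as the reduction given there.

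Splitting a structure in order to simulate quantifiers is familiar from separation and spatial logics, where model checking is PSPACE-complete~\cite{CYO01,DGG07}. Dynamic references cause a comparable jump for JSON Schema~\cite{Att24}. Our chain of oracle queries follows the idea of sequentially nested satisfiability~\cite{LMS01}. Theorem~\ref{thm:alg} uses fast subset convolution~\cite{BHKK07}. In Theorem~\ref{thm:low}, the splitting of variables into blocks is due to P\u{a}tra\c{s}cu and Williams~\cite{PW10}, and the planar construction is in the style of grid tiling~\cite{Cyg15}.

\subsubsection{Conclusions}
Inheritance raises the combined complexity of validating safe ShEx schemas from $\Delta^p_2$ to PSPACE, while the data complexity stays polynomial. The increase is caused by nested or negated restrictions. On graphs of small out-degree these are harmless, and the cost is determined by the hierarchy.

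\appendix
\section*{Appendix}

For safe schemas, satisfaction is defined by a well-founded recursion because $K_\sch$ is acyclic. Inductions along $K_\sch$ treat an atom after its successors.

\subsubsection{Proposition~\ref{prop:max}}
Write $\tau[z]=\{n\mid(n,z)\in\tau\}$. We first prove a monotonicity property.

\smallskip\noindent
$(*)$ \emph{Suppose $\tau[z']\subseteq\tau'[z']$ for every $z'$ read by $z$, with equality if $z'$ is read negatively. Then $M,\tau\models\sdef(z)$ implies $M,\tau'\models\sdef(z)$.}

\smallskip
Call an atom \emph{even} (\emph{odd}) if it ends a path that starts at an atom of $\sdef(z)$ and contains an even (odd) number of negative atoms. It may be both. We show along $K_\sch$ that, on every set $M$, even atoms transfer from $\tau$ to $\tau'$ and odd atoms transfer from $\tau'$ to $\tau$. This gives $(*)$, since the positive atoms of $\sdef(z)$ are even and its negative atoms are odd. Node constraints do not depend on the typing.

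Let $\alpha$ be even, and suppose that its shape $h$, with triple expression $e$ and extra set $P$, holds on a set $M$ under $\tau$. Triples with a property that occurs in $e$ but not in $P$ are already in $M^e$, and remain so under $\tau'$. Triples with a property in $P$ are tested only against negatively read labels. So $M^e$ is the same under both typings. Triple expressions are monotone in the typing, hence $h$ holds under $\tau'$. If $\alpha=\ext X\,h$, keep the same partition. Each $\te(x)$ transfers by monotonicity. Each $\restr(x)$ transfers by induction, as its positive atoms are even and its negative atoms are odd.

If $\alpha$ is odd, all labels referenced in its shape and in the $\te(x)$ are read negatively, so these expressions have the same value under both typings. The restrictions transfer from $\tau'$ to $\tau$ by induction, the parities being exchanged. This proves $(*)$.

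Now assume that $\tau_{i-1}$ is correct. For a set $\rho$ of pairs of stratum $i$, let $\Phi(\rho)$ be the set of pairs of stratum $i$ justified by $\tau_{i-1}\cup\rho$. A label and its descendants lie in one strongly connected component of $D_\sch$. Thus, by $(*)$, $\Phi$ is monotone, and justification at any stratum is unaffected by higher strata. In particular, $\tau_{i-1}\cup\rho$ is correct exactly when $\rho\subseteq\Phi(\rho)$. By the Knaster--Tarski theorem, the union of these $\rho$ is the greatest fixpoint of $\Phi$. So $\tau_i$ is correct, and $\tmax$ consists exactly of the pairs it justifies. Iterating $\Phi$ from the set of all pairs of stratum $i$ reaches the fixpoint in polynomially many rounds, each with polynomially many tests of atoms.

Finally, let $\tau$ and $\tau'$ be the results for two stratifications. We compare them on the strongly connected components of $D_\sch$, sinks first. Let $C$ be a component such that they agree on all successors of $C$ outside $C$. Let $i$ be the stratum of $C$ in the first stratification, and let $\rho$ be the set of pairs of $\tau'$ with labels in $C$. By $(*)$, $\tau_i\cup\rho$ justifies the pairs of $\tau_i$. It also justifies those of $\rho$: it agrees with $\tau'$ on the successors outside $C$, it contains $\tau'$ on $C$, and no edge within $C$ is negative. Hence $\tau_i\cup\rho$ is correct and $\rho\subseteq\tau_i$. By symmetry, $\tau$ and $\tau'$ agree on $C$.\qed

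\subsubsection{Theorem~\ref{thm:main} (upper bounds)}
The test $M,\tau\models e$ is in NP. Indeed, a derivation applies each occurrence of a sub-expression to pairwise disjoint sets, and these are non-empty directly under a star. So each occurrence is used at most $\max(1,|M|)$ times. Since $M^e$ is computable in polynomial time, shapes can be tested in NP too.

For (a), test an atom $\ext X\,h$ by enumerating the partitions and evaluating the restrictions recursively. No atom repeats on a branch of the recursion, and each call stores polynomially many bits. Proposition~\ref{prop:max} then gives PSPACE.

For (b), say that an atom has \emph{bounds} $(k,j)$ if every path from it has at most $k$ edges, of which at most $j$ enter negative atoms. We show by induction on $k$, for all $j$, that testing such atoms is in $\Sigma^p_{j+1}$. Only $\ext X\,h$ needs an argument. Guess the partition and the NP witnesses for $h$ and the $\te(x)$. If $k=0$, there is no restriction to check. Otherwise, push the negations in each $\restr(x)$ down to the atoms. Guess a set of the resulting literals that suffices to make it true, and verify each of them on $U_x$. A positive atom has bounds $(k-1,j)$, so its test is in $\Sigma^p_{j+1}$. A negative atom occurs only if $j\ge1$, and has bounds $(k-1,j-1)$. Its negation is thus in $\Pi^p_j\subseteq\Sigma^p_{j+1}$. The class $\Sigma^p_{j+1}$ is closed under polynomial guesses and polynomially long conjunctions, which completes the induction. By Proposition~\ref{prop:max}, validation is in $\Delta^p_{j+2}$.

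The upper bound in (c) is the case $j=0$. In (d) there are no negative edges, so one stratum suffices. Then $\tau\subseteq\tmax$ if and only if some correct typing contains $\tau$. Guess that typing. All atoms are positive and testable in NP, so its correctness can be verified in NP.\qed

\subsubsection{Conventions for the reductions}
Each graph below consists of loops $(n,p,n)$, one for each $p$ in a finite set $\Pi$. We identify a loop with its property, so that $\neigh(n)=\Pi$, and we abbreviate $p\,@T$ to $p$. For $\Lambda=\{p_1,\dots,p_r\}$, let $\one(\Lambda)=p_1\mid\dots\mid p_r$ and $\any(\Lambda)=\one(\Lambda)^*$. Both $\any(\emptyset)$ and an empty `;'-product stand for $\varepsilon$.

Satisfaction is taken under $\tmax$, which contains $(n,T)$. Thus $M\models\any(\Lambda)$ means $M\subseteq\Lambda$, and $M\models\sh{\one(\Lambda)}$ means $|M\cap\Lambda|=1$. Every set satisfies $\sh\varepsilon$, and only $\emptyset$ satisfies $\closed\sh\varepsilon$. The input typing is $\{(n,y)\}$ for a simple label $y$. By Proposition~\ref{prop:max}, it is valid exactly when $\Pi\models\sdef(y)$. If all references are to $T$, every negative edge ends in the sink $T$, so safety only requires $H_\sch$ and $K_\sch$ to be acyclic.

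\subsubsection{Theorem~\ref{thm:main} (lower bound for (a))}
We reduce from the PSPACE-complete problem of deciding the truth of $\Psi=Q_1v_1\cdots Q_mv_m\,\varphi$, where $m\ge1$ and $\varphi$ is a non-empty conjunction of non-empty clauses~\cite{Sto76}. Let $\Pi$ be the set of the $2m$ literals, and view clauses as subsets of $\Pi$. The schema is
\[
y\to\ext x_0\,\sh\varepsilon,\qquad x_\ast\to\ext\_\,\sh{\any(\Pi)},\qquad x_i\to\ext\_\,\sh{\any(\Pi)}\AND u_i
\]
for $0\le i\le m$. Here $u_m$ is the conjunction of $\ext x_\ast\,\sh{\one(C)}$ over all clauses $C$, and for $1\le i\le m$,
\[
u_{i-1}=\begin{cases}\ext x_i\,\sh{v_i\mid\neg v_i}&\text{if }Q_i=\exists,\\ \ext x_i\,\sh{v_i}\AND\ext x_i\,\sh{\neg v_i}&\text{if }Q_i=\forall.\end{cases}
\]
Note that $\neg v_i$ is just the name of a property. The hierarchy has no edges, and calls go from $\sdef(y)$ to $u_0$ and from $u_{i-1}$ to $u_i$. So the schema is safe. It has polynomial size and meets all the stated conditions.

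Let $x$ be one of its extendable labels and let $t=\ext x\,\sh{\one(\Lambda)}$. Two facts follow from~\eqref{eq:ext}, the second by taking $M'=\{\ell\}$.
\begin{itemize}
\item[(F1)] If $M\models t$, then for some $\ell\in\Lambda\cap M$, a subset of $M\setminus\{\ell\}$ satisfies $\restr(x)$.
\item[(F2)] If $\ell\in\Lambda\cap M$ and $M\setminus\{\ell\}\models\restr(x)$, then $M\models t$.
\end{itemize}
For an assignment $\beta$ of $v_1,\dots,v_i$, let $\Psi_\beta$ be the remaining quantified formula, and let $\Pi_\beta$ be $\Pi$ without the literals that $\beta$ makes false. We prove by downward induction on $i$ that:
\begin{itemize}
\item[(I1)] if some $M\subseteq\Pi_\beta$ satisfies $u_i$, then $\Psi_\beta$ is true;
\item[(I2)] if $\Psi_\beta$ is true, then $\Pi_\beta\models u_i$.
\end{itemize}
For $i=m$, the set $\Pi_\beta$ consists of the true literals. By (F1) and (F2), a set satisfies $u_m$ exactly when it meets every clause. Both statements follow.

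For the step, let $\beta$ assign $v_1,\dots,v_{i-1}$. Each $\ell\in\{v_i,\neg v_i\}$ lies in $\Pi_\beta$, and $\Pi_\beta\setminus\{\ell\}=\Pi_{\beta_\ell}$, where $\beta_\ell$ extends $\beta$ by making $\ell$ false. Suppose that $M\subseteq\Pi_\beta$ satisfies $u_{i-1}$. By (F1), a subset of $\Pi_{\beta_\ell}$ satisfies $u_i$, for one $\ell$ if $Q_i=\exists$ and for both if $Q_i=\forall$. By induction, $\Psi_\beta$ is true. Conversely, if $\Psi_\beta$ is true, induction gives $\Pi_{\beta_\ell}\models u_i$ for one or for both $\ell$, respectively. Then (F2) gives $\Pi_\beta\models u_{i-1}$.

Finally, $\Pi\models\sdef(y)$ exactly when some subset of $\Pi$ satisfies $u_0$. By (I1) and (I2), this holds exactly when $\Psi$ is true.\qed

\subsubsection{Theorem~\ref{thm:main} (lower bounds for (b), (c), (d))}
Take a clocked polynomial-time machine with a $\Sigma^p_{j+1}$-complete oracle, and an input for it. We may assume that it asks exactly $r$ queries whatever the answers, and accepts exactly when the last answer is yes. Given the input and answers $b_1,\dots,b_{i-1}$, whether the next query is in the oracle is a $\Sigma^p_{j+1}$ predicate. Hence we can compute in polynomial time formulas
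\[
\Psi_i(b_1,\dots,b_{i-1})=\exists V_{i,1}\,\neg\exists V_{i,2}\cdots\neg\exists V_{i,j+1}\ \varphi_i\qquad(1\le i\le r)
\]
that express the successive answers. Each $\varphi_i$ is a CNF with non-empty clauses, obtained from a circuit for the polynomial-time matrix by adding the gate variables to $V_{i,j+1}$. All sets $V_{i,l}$ are disjoint.

Let $\Pi$ consist of the literals over the $V_{i,l}$ with $l\le j$, one property for each clause of each $\varphi_i$, and properties $s_1,\dots,s_r$. Let $\cov_i(\ell)=\any(\Lambda)$, where $\Lambda$ is the set of clauses of $\varphi_i$ that contain $\ell$. Let $e_i$ be the `;'-product of the following factors:
\[
\begin{array}{l@{\qquad}l}
(v;\cov_i(v))\mid(\neg v;\cov_i(\neg v)) & \text{for }v\in V_{i,1}\cup\dots\cup V_{i,j},\\
\cov_i(v)\mid\cov_i(\neg v) & \text{for }v\in V_{i,j+1},\\
(s_q\,@y_q;\cov_i(b_q))\mid(s_q\,@\bar y_q;\cov_i(\neg b_q)) & \text{for }1\le q<i.
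\end{array}
\]
For $1\le l\le j$, let $f_{i,l}$ be the `;'-product of $(v\mid\neg v)$ over $v\in V_{i,l}$, and put $A_{i,l}=\ext x_{i,l}\ \closed\sh{f_{i,l}}$. Put $A_{i,j+1}=\sh{e_i}$. The schema has simple labels $T$, $y_i$, $\bar y_i$ and the rules
\begin{align*}
x_{i,l}&\to\ext\_\,\sh{\any(\Pi)}\AND\NOT A_{i,l+1}\qquad(1\le l\le j),\\
y_i&\to A_{i,1},\\
\bar y_i&\to\extra\{s_i\}\,\sh{\varepsilon\mid(s_i\,@y_i;s_i\,@y_i)}.
\end{align*}
The hierarchy has no edges. The call graph consists of the paths $A_{i,1},\dots,A_{i,j+1}$ and isolated atoms, so both depths equal $j$. List $T$ first, followed by $x_{i,j},\dots,x_{i,1},y_i,\bar y_i$ for $i=1,\dots,r$. Every edge of $D_\sch$ goes to an earlier label, so $D_\sch$ is acyclic and the schema is safe.

Exactly one of $(n,y_i)$ and $(n,\bar y_i)$ is in $\tmax$. Indeed, if $(n,y_i)\in\tmax$, the set $M^e$ for the shape defining $\bar y_i$ is $\{s_i\}$, which satisfies neither alternative. Otherwise $M^e=\emptyset$, and $s_i$ is allowed as extra.

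We show by induction on $i$ that $(n,y_i)\in\tmax$ exactly when the $i$th answer is yes. Give $b_1,\dots,b_{i-1}$ their actual values. For an assignment $\beta$ of $V_{i,1}\cup\dots\cup V_{i,l-1}$, let $\Pi_\beta$ be $\Pi$ without the literals made false. We claim that
\[
\Pi_\beta\models A_{i,l}\quad\Longleftrightarrow\quad\exists V_{i,l}\,\neg\exists V_{i,l+1}\cdots\neg\exists V_{i,j+1}\,\varphi_i\ \text{ holds under }\beta.
\]
Let $l=j+1$. The triples of $\Pi_\beta$ whose properties occur in $e_i$ are the literals made true by $\beta$, all clauses of $\varphi_i$, and $s_1,\dots,s_{i-1}$. Each matches some constraint, so all must be consumed by $e_i$. A factor of the first kind must consume its true literal. A factor of the third kind must consume $s_q$, and by induction on $i$ it can do so only in the alternative for the actual value of $b_q$. The factors of the second kind choose an assignment of $V_{i,j+1}$ freely. The clauses can then all be consumed exactly when each contains a chosen literal. This proves the claim for $l=j+1$.

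Let $l\le j$. The set $\Pi_\beta$ contains all literals over $V_{i,l}$. A part $M'$ satisfies $\closed\sh{f_{i,l}}$ exactly when it consists of one literal for each variable of $V_{i,l}$. The possible remainders are therefore the sets $\Pi_{\beta'}$, where $\beta'$ extends $\beta$ to $V_{i,l}$. Each satisfies $\te(x_{i,l})$. So $\Pi_\beta\models A_{i,l}$ exactly when some $\Pi_{\beta'}$ fails $A_{i,l+1}$, and the claim follows by downward induction on $l$.

The case $l=1$ completes the induction on $i$. Thus $\{(n,y_r)\}$ is valid exactly when the machine accepts, which proves (b). For $j=0$ the schema has no $\NOT$, which proves (c). For (d), take $j=0$ and $r=1$, let $\Psi_1$ be any instance of CNF satisfiability, and delete $\bar y_1$.\qed

\subsubsection{Proposition~\ref{prop:data}}
Fix $n$ and $\tau$. The \emph{kind} of $(n,p,o)$ records the set of labels $z$ with $(o,z)\in\tau$, and records $p$ if it occurs in the schema. There is a constant number $q$ of kinds. By induction on the definition of satisfaction, a kind-preserving bijection between two subsets of $\neigh(n)$ preserves the value of every expression. That value thus depends only on the number of triples of each kind.

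Tabulate all expressions on these at most $(d+1)^q$ count vectors, bottom-up and along $K_\sch$. The rules for `;' and $\ext$ split a vector into a constant number of summands, which can be done in polynomially many ways. The table of $e^*$ is filled by increasing size, splitting off one non-zero vector that satisfies $e$. The other rules need only look-ups. Now apply Proposition~\ref{prop:max}.\qed

\subsubsection{Theorem~\ref{thm:alg}}
By Proposition~\ref{prop:max}, it suffices to compute, for given $n$ and $\tau$, the \emph{table} $\tab u=\{M\subseteq\neigh(n)\mid M,\tau\models u\}$ of each expression. For two families of subsets, let
\[
F\otimes F'=\{M\uplus M'\mid M\in F,\ M'\in F',\ M\cap M'=\emptyset\}.
\]
This is the support of the subset convolution of their indicator functions, and is computable in time $2^dd^{O(1)}$~\cite{BHKK07}. We have $\tab{e_1;e_2}=\tab{e_1}\otimes\tab{e_2}$, and $\tab{e^*}$ is the $d$-fold product of $\tab e\cup\{\emptyset\}$. All other constructs except $\ext$ take polynomial time per subset.

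We process the atoms $\ext X\,h$ along $K_\sch$, so the tables of the relevant restrictions are available. Let $F_X$ be the family of the sets $\biguplus_{x\in\anc(X)}M_x$ whose parts satisfy~\eqref{eq:ext}. Then $\tab{\ext X\,h}=F_X\otimes\tab h$, and it remains to compute $F_X$.

For (a), use $F_\emptyset=\{\emptyset\}$ and $F_{\{x\}}=(F_{X'}\otimes\tab{\te(x)})\cap\tab{\restr(x)}$, where $X'$ is the set of parents of $x$ and has at most one element. For (c), try every way to give each triple to one ancestor or to none. There are at most $(|\X|+1)^d$ ways, and both this number and $2^d$ are at most $(|\X|+2)^d$.

For (b), acyclicity of $H_\sch$ implies that the sets $U_x$ of~\eqref{eq:ext} are the unique solution of the equations $U_x=M_x\cup\bigcup\{U_{x'}\mid x'\text{ a parent of }x\}$. In time $2^{O(w)}N^{O(1)}$, compute a nice tree decomposition of width $O(w+1)$ of the hierarchy on $\anc(X)$, with empty root and leaf bags and with each edge introduced once~\cite[Ch.~7]{Cyg15}.

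A \emph{state} at a bag consists of a set $L$ and of sets $U_x,W_x$ for each $x$ in the bag, all subsets of $\neigh(n)$. It is \emph{feasible} if sets $M_x,U_x$ can be chosen for the labels forgotten in the subtree so that three conditions hold. First, these $M_x$ partition $L$. Second, each forgotten $x$ satisfies its equation, with $M_x\in\tab{\te(x)}$ and $U_x\in\tab{\restr(x)}$. Third, for $x$ in the bag, $W_x$ is the union of the $U_{x'}$ over the edges from $x$ to a parent $x'$ introduced in the subtree. Feasible states are computed bottom-up.
\begin{itemize}
\item At a leaf, $L=\emptyset$. On introducing $x$, choose any $U_x$ and set $W_x=\emptyset$.
\item On introducing an edge from $x$ to its parent $x'$, add $U_{x'}$ to $W_x$.
\item On forgetting $x$, all its edges have been introduced. Require $U_x\in\tab{\restr(x)}$, choose $M_x\in\tab{\te(x)}$ disjoint from $L$ with $U_x=M_x\cup W_x$, and add $M_x$ to $L$.
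\item At a join, combine states with equal sets $U_x$ and disjoint sets $L$, taking the unions of the sets $L$ and of the sets $W_x$.
\end{itemize}
The feasible sets $L$ at the root form $F_X$. Each bag has $2^{O(d(w+1))}$ states, which gives the bound.\qed

\subsubsection{Theorem~\ref{thm:low}}
In all schemas below, the hierarchy is acyclic, all references are to $T$, and no restriction contains $\ext$. They are therefore safe, of nesting depth at most 1. Recall that $M\models\sh p$ means $p\in M$.

\smallskip\noindent\textit{Part (a).}
Let $\Pi$ be the set of variables of a CNF $\varphi$, and obtain a shape expression $u$ by replacing each variable $p$ of $\varphi$ with $\sh p$. Take $x\to\ext\_\,\sh{\any(\Pi)}\AND u$ and $y\to\ext x\,\sh\varepsilon$. Then $\Pi\models\sdef(y)$ exactly when some subset satisfies $u$, that is, when $\varphi$ is satisfiable. Since $d$ is the number of variables, a faster algorithm contradicts SETH.

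\smallskip\noindent\textit{Part (b).}
Consider a finite set $B$, subsets $B_1,\dots,B_d$ and a family $\mathcal F$ of subsets of $B$. We ask for elements $a_i\in B_i$ such that $\{a_1,\dots,a_d\}$ meets every member of $\mathcal F$. Let $\Pi=\{p_1,\dots,p_d\}$ and take
\begin{align*}
x_a&\to\ext\_\,\sh{\any(\{p_i\mid a\in B_i\})} &&(a\in B),\\
x_F&\to\ext\{x_a\mid a\in F\}\,\sh\varepsilon\AND(\sh{p_1}\OR\cdots\OR\sh{p_d}) &&(F\in\mathcal F),\\
y&\to\ext\X\ \closed\sh\varepsilon.
\end{align*}
A partition for $\sdef(y)$ must give each $p_i$ to some $x_{a_i}$ with $a_i\in B_i$, and every such choice satisfies the triple expressions. The restriction of $x_F$ holds exactly when some $a_i$ is in $F$. So validation answers the question.

Given a CNF with $\nu$ variables and $m$ clauses, split its variables into $d$ blocks of size at most $\lceil\nu/d\rceil$. Let $B_i$ be the set of assignments of block $i$, and $B$ their disjoint union. For each clause, put in $\mathcal F$ the set of members of $B$ that make one of its literals true. The answer is yes exactly when the CNF is satisfiable. The graph depends only on $d$, and the schema is built in time $2^{\nu/d}(\nu+m)^{O(1)}$. We may assume $\delta\le1$. An $O(|\sch|^{d-\delta})$ algorithm would then decide satisfiability in time $2^{\nu(1-\delta/d)}(\nu+m)^{O(1)}$, contradicting SETH.

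\smallskip\noindent\textit{Part (c).}
With all $B_i=B$, the preceding question is \textsc{Hitting Set}, which is W[2]-complete for the parameter $d$~\cite{FG06}. This gives one direction.

For the other, assume $\mathrm{FPT}=\mathrm{W}[2]$. By the proof of Theorem~\ref{thm:alg}, it suffices to decide $L\in F_X$ in FPT time for $X\ne\emptyset$. Take the structure with universe $\anc(X)$, the relation $x'\preceq x$ meaning $x'\in\anc(x)$, and for $V,U\subseteq L$ the unary relations
\[
R_{V,U}=\{x\mid V\in\tab{\te(x)},\ U\in\tab{\restr(x)}\}.
\]
Then $L\in F_X$ exactly when this structure satisfies
\[
\exists(f_t)_{t\in L}\ \forall x\ \bigvee_{V,U\subseteq L}\Big(R_{V,U}(x)\wedge\bigwedge_{t\in L}\big((f_t=x\leftrightarrow t\in V)\wedge(f_t\preceq x\leftrightarrow t\in U)\big)\Big).
\]
Here $f_t$ names the ancestor that receives the triple $t$, while $t\in V$ and $t\in U$ are truth constants. The length of the sentence is bounded by a computable function of $d$. Model checking for relational first-order sentences with prefix $\exists^*\forall$, parameterized by their length, is in W[2]~\cite[Ch.~7]{FG06}. It is therefore FPT under our assumption.

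\smallskip\noindent\textit{Part (d).}
Bounded treewidth is covered by Theorem~\ref{thm:alg}(b), so let $\mathcal C$ have unbounded treewidth. Graphs that exclude a fixed planar minor have bounded treewidth~\cite{RS86}, and a minor of maximum degree at most 3 is a topological minor~\cite[Sect.~1.7]{Die17}. Hence $\mathcal C$ contains every planar graph of maximum degree at most 3. We reduce the W[1]-complete problem \textsc{Clique}~\cite{FG06} to validation with such hierarchies.

Take a loopless graph with vertices $1,\dots,m$ and edge set $E$, and a clique size $\kappa$. Let $\Pi=\{p_{a,b}\mid1\le a,b\le\kappa\}$, so that $d=\kappa^2$. Let $\Lambda_{r,c}$ contain $p_{a,b}$ if either $a=b$ and $r=c$, or $a\ne b$ and $\{r,c\}\in E$. For $1\le r,c\le m$, take
\[
g_{r,c}\to\ext\{g'_{r-1,c},g'_{r,c-1}\}\,\sh{\any(\Lambda_{r,c})},\qquad g'_{r,c}\to\ext g_{r,c}\,\sh\varepsilon,
\]
omitting parents with an index 0. Add the simple label $y\to\ext g_{m,m}\ \closed\sh\varepsilon$. For $r<m$, give $g_{r,m}$ the restriction $\bigwedge_{a,b}(\sh{p_{a,b}}\leftrightarrow\sh{p_{a,a}})$. For $c<m$, give $g_{m,c}$ the restriction $\bigwedge_{a,b}(\sh{p_{a,b}}\leftrightarrow\sh{p_{b,b}})$. Both are written with $\AND$, $\OR$ and $\NOT$.

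The hierarchy arises from the $m\times m$ grid by splitting each vertex into two adjacent ones. One keeps the edges towards smaller indices, and the other those towards larger indices. It is thus planar, of maximum degree at most 3.

A partition for $\sdef(y)$ must give each $p_{a,b}$ to a label $g_{r(a,b),c(a,b)}$ whose set $\Lambda$ contains it. The set $U_{g_{r,m}}$ consists of the $p_{a,b}$ with $r(a,b)\le r$. So the restrictions of the $g_{r,m}$ all hold exactly when $r(a,b)=r(a,a)$ for all $a,b$. Likewise, those of the $g_{m,c}$ all hold exactly when $c(a,b)=c(b,b)$ for all $a,b$. By the choice of $\Lambda$, we have $r(a,a)=c(a,a)$; call this vertex $v_a$. Then $p_{a,b}$ sits at position $(v_a,v_b)$, which for $a\ne b$ requires $\{v_a,v_b\}\in E$. So $v_1,\dots,v_\kappa$ form a clique. Conversely, given a clique $v_1,\dots,v_\kappa$, placing each $p_{a,b}$ at $(v_a,v_b)$ satisfies all the conditions. This is a parameterized reduction, which completes the proof.\qed

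\end{document}
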